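\documentclass[12pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1.15in]{geometry}
\usepackage[round,authoryear]{natbib}

\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\risk}{\mathcal{R}}

\title{Subgroup Policy Effects from Aggregate Controls\\
without Relative Parallel Trends}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
This article determines how precisely subgroup policy effects can be learned when microdata exist only in the treated jurisdiction and untreated trends may differ across subgroups. Jurisdictions draw their subgroup trends from a common distribution, and each control reports only an overall outcome and its population shares. I construct confidence intervals that are valid in finite samples for every trend distribution. Under bounded-support and density conditions, their precision is optimal up to a constant for every sample size and every configuration of shares. Evaluating this precision gives an exchange rate between aggregate and microdata controls. With $K\ge3$ population cells, $J$ aggregate controls are worth on the order of $J^{2/K}$ microdata controls if the subgroup's composition lies in the support of the controls' compositions, and $(\log J)^2$ if it does not. With two cells, they are worth $J/\log J$ in the interior of the support, $J/(\log J)^2$ on its boundary, and $(\log J)^2$ outside it.
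\end{abstract}

\section{Introduction}

When Massachusetts reformed its health insurance system in 2006, a dedicated survey followed coverage among the state's adults \citep{long2008}. An evaluator who asks whether the reform helped those without a college education can read their change in coverage from that survey. The difficulty is to say how much their coverage would have changed anyway. If other states publish only an overall rate, there is no untreated group of similar adults to consult, and there is no placebo group with which to judge whether the observed change is unusual.

\citet{bonander2026} gives an identification framework for this setting. It combines an aggregate estimate of the population-average effect with within-jurisdiction contrasts under relative parallel trends, which requires all subgroups to have the same untreated change. When untreated changes vary with covariates, he shows that subgroup-average effects are generally unidentified, and he restores identification using covariate-specific aggregate effects or additional pretreatment surveys. With only overall comparison outcomes and one baseline survey, neither remedy is available. An evaluator with microdata everywhere could do without relative parallel trends, by comparing the subgroup's change with the distribution of the same subgroup's changes in other jurisdictions. That is the logic of placebo and conformal inference with one treated unit \citep{abadie2010,conley2011,liu2026}, which requires the outcome of interest to be observed in each control.

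In this paper, I show that the same inference can be carried out when the subgroup's outcome is observed in no control, and I determine what the aggregation costs. The assumption is the one behind the microdata comparison: jurisdictions draw their untreated subgroup changes independently from a common distribution. The only additional data are the controls' population shares, such as a census provides. The resulting intervals have finite-sample coverage without any restriction on that distribution.

There are two main results. Proposition~\ref{prop:optimal} shows that one number $\Gamma$, defined by a convex problem in the population shares, determines how closely a valid interval can approach the interval available with unlimited comparison microdata. The proposed interval attains this precision, and no valid procedure improves on it by more than a constant factor, whatever the shares and the number of controls. Proposition~\ref{prop:rates} finds the exact order of $\Gamma$, including logarithmic factors, for every number of cells and every position of the subgroup relative to the controls. The cost of aggregation ranges from a logarithmic factor in the number of controls to an exponential increase. I also find, to within one jurisdiction, how many controls a bounded interval requires, and the rate at which aggregate data can confirm relative parallel trends when it is true.

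The aggregation identity used here is that of ecological regression \citep{goodman1953}, for which \citet{mccartan2025} derive asymptotic intervals for unit-level subgroup means. Statistically it is a linear random-coefficient model \citep{beran1992}. In that model, \citet{beran1995} constructs asymptotic prediction intervals, and \citet{escanciano2023} shows that quantiles of the coefficients have infinite efficiency bounds. Logarithmic rates for estimating the coefficient density under limited regressor variation are due to \citet{hohmann2016} and \citet{gaillac2022}, and the preprint \citet{cramerwold2026} studies minimax Wasserstein estimation from such data. In planar tomography, \citet{johnstone1990} compare indirect and direct data through equivalent sample sizes, and \citet{ritov1998} finds the rate $(\log n/n)^{1/2}$ for the mass of a region. The exterior rate and the two-cell interior rate below therefore have precedents in point estimation. I am not aware of earlier finite-sample intervals with optimal precision in this model, of a characterization that covers every design, or of the remaining rates. Without the aggregation identity, distribution-free prediction at a given value of a continuous covariate cannot be informative \citep{vovk2012,lei2014}.

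Section~\ref{sec:setup} introduces the model and asks when bounded intervals exist. Section~\ref{sec:inference} constructs the intervals and establishes their optimality, and Section~\ref{sec:value} derives the exchange rates. Section~\ref{sec:mass} draws out the implications for the Massachusetts design, and Section~\ref{sec:discussion} discusses limitations.

\section{Setup and bounded intervals}
\label{sec:setup}

Jurisdiction $0$ adopts a policy between two periods, while jurisdictions $1,\dots,J$ remain untreated. I treat the observed means as population quantities and return to survey error in Section~\ref{subsec:construction}.

\subsection{A two-group illustration}

Suppose that, without the policy, the outcome in jurisdiction $j$ would change by $\xi_j$ in one group and by $-\xi_j$ in the other, where the $\xi_j$ are independent and uniform on $[-1,1]$. If the first group has share $p_j\in[0.4,0.6]$, the overall change is
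\[
D_j=(2p_j-1)\xi_j\in[-0.2,0.2].
\]
An analyst who assumes relative parallel trends takes the $D_j$ as placebo values for the first group's untreated change. Even their full range covers $\xi_0$ with probability at most $0.2$, however many controls there are.

The aggregates nevertheless carry the relevant information. Their second moment is $(2p_j-1)^2/3$, a quadratic in the share whose value at $p_j=1$ is the second moment of $\xi_0$. In general, the $n$th moment is a polynomial of degree $n$ in the share. The question is how much of this information can be used when there are finitely many controls and the distribution is unknown.

\subsection{Cell-specific untreated changes}

Divide the population into cells $x=1,\dots,K$, with $K\ge2$. Let $M_j\in\R^K$ collect the untreated pre--post changes in the cell means of jurisdiction $j$. For each control, the vector of cell shares $p_j$ is known and is the same in both periods, so the observed overall change is
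\begin{equation}
D_j=p_j\T M_j,\qquad j=1,\dots,J.
\label{eq:aggregation}
\end{equation}
Let $q$ denote the cell shares within the subgroup of interest in the treated jurisdiction. Let $\Delta$ be the subgroup's observed change, averaged over cells with weights $q$. Its average policy effect is
\begin{equation}
\tau=\Delta-q\T M_0.
\label{eq:effect}
\end{equation}

Equation~\eqref{eq:effect} covers two situations. If the subgroup is a cell or a union of cells, it is an identity and involves no form of relative parallel trends. If the subgroup is defined by a characteristic whose shares are unknown elsewhere, the cells can be covariate categories, such as age groups. The equation then follows from conditional relative parallel trends in the treated jurisdiction, and $\tau$ is the subgroup-average effect in the nonidentification result of \citet[Proposition~2.3]{bonander2026}.

I call $(q,p_1,\dots,p_J)$ the \emph{design} and condition on it throughout.

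\begin{assumption}[Comparable jurisdictions]
\label{ass:iid}
Given the design, $M_0,M_1,\dots,M_J$ are independent draws from an unknown distribution $\nu$ on $\R^K$.
\end{assumption}

Assumption~\ref{ass:iid} is a cell-level version of the assumption in \citet{conley2011}. Because $\nu$ is arbitrary, it allows national trends that differ by cell and local shocks with any dependence across cells and any tails. It rules out a systematic relation between a jurisdiction's cell-level changes and either its composition or its adoption of the policy. Policy effects are unrestricted and may depend on $M_0$. A confidence interval for $\tau$ is therefore a prediction interval for $q\T M_0$.\footnote{Nothing is lost by basing the prediction on $D_1,\dots,D_J$ alone. With unrestricted effects, the treated jurisdiction's observed changes can take any prescribed values whatever $M_0$ is. Fixing those values turns a valid rule for $\tau$ into a valid rule for $q\T M_0$.}

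\subsection{The number of controls needed for a bounded interval}

For $1\le n\le J$, let $\mathcal M_n$ be the set of $m\in\R^K$ for which $|p_j\T m|>\max_i|D_i|$ holds for fewer than $n$ indices $j$. This set discards a trend vector if it would produce an unprecedented overall change in many of the controls.

\begin{proposition}[Existence of bounded intervals]
\label{prop:bounded}
Under Assumption~\ref{ass:iid}, $\Pr(M_0\notin\mathcal M_n)\le1/n$. Suppose also that $J\ge K$ and that any $K$ of the vectors $q,p_1,\dots,p_J$ are linearly independent. An interval for $\tau$ that is bounded in every sample and has coverage at least $1-\alpha$ for every $\nu$ exists if $J\ge1/\alpha+K-1$, and does not exist if $J<1/\alpha+K-2$.
\end{proposition}

\noindent\emph{Proof.} See Appendix~\ref{app:proofs}.\par\smallskip

With microdata, a bounded placebo interval requires about $1/\alpha$ controls. Proposition~\ref{prop:bounded} shows that aggregation adds only about one control per cell to this requirement. The interval obtained from $\mathcal M_n$ can be very wide, however, which leads to the question of precision.

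\section{Estimation and inference}
\label{sec:inference}

\subsection{Validity and the microdata benchmark}

It suffices to consider an upper bound $U=U(D_1,\dots,D_J)$ for $q\T M_0$, possibly infinite, which gives the lower confidence bound $\Delta-U$ for $\tau$. Applying the same rule to $-D_1,\dots,-D_J$ gives the other endpoint. Write $S_\nu(t)=\nu\{m:q\T m>t\}$ and fix $\alpha,\delta\in(0,1)$. I call $U$ \emph{valid} if, for every distribution $\nu$ on $\R^K$,
\begin{align}
\E_\nu S_\nu(U)&\le\alpha,\label{eq:v1}\\
\Pr\nolimits_\nu\{S_\nu(U)>\alpha\}&\le\delta.\label{eq:v2}
\end{align}
Condition~\eqref{eq:v1} is ordinary coverage, $\Pr(\tau\ge\Delta-U)\ge1-\alpha$. Condition~\eqref{eq:v2} asks that, with probability $1-\delta$, coverage also hold given the realized comparison data. Prediction intervals for synthetic controls use a guarantee of this form \citep{cattaneo2021}.

Unlimited comparison microdata would reveal $\nu$, and the analyst would use the quantile $u$ that solves $S_\nu(u)=\alpha$. This benchmark interval has positive length, because the treated jurisdiction's own shock does not average out. I measure the precision of a feasible bound by
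\[
\risk_\nu(U)=\bigl[\E_\nu\min\{(U-u)^2,1\}\bigr]^{1/2}.
\]
Statements about precision use the following condition. Coverage does not depend on it.

\begin{assumption}[Regular trend distribution]
\label{ass:regular}
The distribution $\nu$ has a density that is at most $\bar f$ and vanishes outside $[-1,1]^K$. The density is at least $\underline f>0$ on a cube $\{m:\|m-m^\star\|_\infty\le r\}$, $r>0$, whose center satisfies $S_\nu(q\T m^\star)=\alpha$.
\end{assumption}

Thus $u=q\T m^\star$. For bounded outcomes such as coverage rates, the support condition is a choice of units. Any density bounded above and away from zero on $[-1,1]^K$ qualifies, and no smoothness is required.

\subsection{Placebo inference with aggregate controls}
\label{subsec:construction}

With microdata, a threshold $t$ is assessed by the fraction of controls with $q\T M_j>t$. To replace this fraction, I look for functions of the overall changes whose sum dominates the unobserved indicator. Let $\mu$ be the uniform distribution on $[-1,1]^K$. A \emph{certificate of accuracy $\gamma$} for the threshold $t$ consists of a constant $g_0$ and Borel functions $g_1,\dots,g_J$ on $\R$ such that
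\begin{align}
&g_0+\sum_{j=1}^J g_j(p_j\T m)\ge\ind\{q\T m>t\}\quad\text{for every }m\in\R^K,\label{eq:c1}\\
&g_0+\sum_{j=1}^J\E_\mu g_j(p_j\T M)\le S_\mu(t)+\gamma,\label{eq:c2}\\
&\max_{j\ge1}\sup_y|g_j(y)|\le\gamma,\qquad \sum_{j=1}^J\E_\mu g_j(p_j\T M)^2\le\gamma^2.\label{eq:c3}
\end{align}
The inequality in \eqref{eq:c1} evaluates every control at the same vector $m$. Actual controls have different vectors, but they share a distribution, so it implies $g_0+\sum_j\E_\nu g_j(D_j)\ge S_\nu(t)$ for every $\nu$. The other two conditions limit bias and noise. Define
\begin{equation}
\Gamma=\inf\{\gamma:\text{every }t\in[-1,1]\text{ has a certificate of accuracy }\gamma\}.
\label{eq:Gamma}
\end{equation}
The constraints are convex and involve no outcome data, so $\Gamma$ is a property of the design.

Take any $\gamma>\Gamma$ and a certificate of accuracy $\gamma$ for each grid point $t=1,1-\gamma,1-2\gamma,\dots$ in $[-1,1]$. Using the certificate for $t$, compute
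\[
T(t)=g_0+\sum_{j=1}^J\Bigl\{g_j(D_j)+\frac{g_j(D_j)^2}{2\gamma}\Bigr\},
\qquad
\alpha'=\alpha-2\gamma\log(e/\delta).
\]
Say that $t$ \emph{passes} if $T(t)\le\alpha'$. Let $\widehat U$ be the smallest grid point that passes together with all larger grid points. Set $\widehat U=\infty$ if $t=1$ fails or $\alpha'<0$.

\begin{proposition}[Finite-sample validity]
\label{prop:valid}
Under Assumption~\ref{ass:iid}, $\widehat U$ satisfies \eqref{eq:v1} and \eqref{eq:v2} for every $J$, every design, and every $\nu$.
\end{proposition}

\noindent\emph{Proof.} See Appendix~\ref{app:proofs}.\par\smallskip

The reference distribution $\mu$ affects only precision. Survey error in $\Delta$ can be added by the Bonferroni combination in \citet{bonander2026}. If the $D_j$ contain independent survey errors with known distributions, the coverage proof still applies once each $g_j(p_j\T m)$ in \eqref{eq:c1} is averaged over its error.

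\subsection{Optimal precision for every design}

The construction might appear wasteful. It uses only additive statistics, tunes them to an arbitrary reference distribution, and guards against all distributions at once. The first main result shows that these choices cost at most a constant factor relative to any valid procedure.

\begin{proposition}[Optimal precision]
\label{prop:optimal}
For every design, $1/(4\sqrt J)\le\Gamma\le1$. Let $\widehat U$ use $\gamma=2\Gamma$. Under Assumptions~\ref{ass:iid} and~\ref{ass:regular},
\[
c\,\Gamma\ \le\ \inf_{U\text{ valid}}\risk_\nu(U)\ \le\ \risk_\nu(\widehat U)\ \le\ C\,\Gamma,
\]
where $c,C>0$ depend only on $K,\alpha,\delta,\bar f,\underline f$, and $r$. In particular, they do not depend on $J$ or on the design. Moreover, every $U$ that satisfies \eqref{eq:v2} for all distributions has $\Pr_\nu(U>u+c\Gamma)\ge(1-\delta)/2$.
\end{proposition}

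\noindent\emph{Proof.} See Appendix~\ref{app:proofs}.\par\smallskip

The lower bound holds at each regular $\nu$ separately, so it applies even to a valid procedure tailored to the true distribution. The design is unrestricted. It may have tied or collinear shares, and it need not identify $\nu$. The proof adapts the duality between linear estimators and two-point lower bounds developed by \citet{donoho1991}, \citet{juditsky2009}, and \citet{polyanskiy2019}; see \citet{low1997} for the related limits on adaptive intervals. What is particular to aggregation is that \eqref{eq:aggregation} commutes with translation and rescaling of the trend vector. A difficult alternative to $\mu$, at any threshold, can therefore be shrunk and placed inside any regular distribution at its own quantile.

If $n$ controls report the subgroup's change, the design has $p_j=q$, and $g_j(y)=\ind\{y>t\}/n$ is a certificate of accuracy $n^{-1/2}$. Hence $\Gamma$ has the familiar order $n^{-1/2}$. For a general design, $\Gamma^{-2}$ can thus be read as the \emph{equivalent number of microdata controls}.

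\section{The value of an aggregate control}
\label{sec:value}

\subsection{Exchange rates}

To evaluate $\Gamma$, I let the comparison shares fill a region as $J$ grows. Identify each share vector with its first $K-1$ coordinates, and measure distances in the maximum norm.

\begin{assumption}[Variation in composition]
\label{ass:design}
The shares $p_1,\dots,p_J$ are independent draws from a density that is bounded above and away from zero on a compact convex set $\Omega$ with nonempty interior, and is zero elsewhere.
\end{assumption}

Let $\rho$ be the distance from $q$ to $\Omega$, and define
\begin{equation}
r_J=
\begin{cases}
J^{-1/K}+\rho/\log(2+J\rho^K), & K\ge3,\\
(\log J/J)^{1/2}, & K=2,\ q\text{ in the interior of }\Omega,\\
\log J/J^{1/2}, & K=2,\ q\text{ on the boundary of }\Omega,\\
1/\log J, & K=2,\ q\notin\Omega.
\end{cases}
\label{eq:rate}
\end{equation}

\begin{proposition}[Exact rates]
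\label{prop:rates}
\leavevmode
\begin{enumerate}
\item[(a)] Under Assumption~\ref{ass:design}, there are $c,C>0$ such that $c\,r_J\le\Gamma\le C\,r_J$ with probability tending to one. For $K\ge3$, the constants and the convergence are uniform in $q$.
\item[(b)] Under Assumptions~\ref{ass:iid}--\ref{ass:design}, with probability tending to one over the design, $\risk_\nu(\widehat U)\le C\,r_J$, while $\risk_\nu(U)\ge c\,r_J$ for every $U$ that satisfies \eqref{eq:v1} for all distributions.
\item[(c)] For any design in which every $p_j$ is at distance at least $\rho_0>0$ from $q$, $\Gamma\ge c\rho_0/\log(2J)$, where $c>0$ depends only on $K$.
\end{enumerate}
\end{proposition}

\noindent\emph{Proof.} See Appendix~\ref{app:proofs}.\par\smallskip

\begin{table}[t]
\centering
\caption{Order of the number of microdata controls equivalent to $J$ aggregate controls}
\label{tab:exchange}
\begin{tabular}{lccc}
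\toprule
& \multicolumn{3}{c}{Position of the subgroup's composition relative to $\Omega$}\\
\cmidrule(l){2-4}
Cells & Interior & Boundary & Outside\\
\midrule
$K=2$ & $J/\log J$ & $J/(\log J)^2$ & $(\log J)^2$\\
$K\ge3$ & $J^{2/K}$ & $J^{2/K}$ & $(\log J)^2$\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:exchange} reports the implied values of $\Gamma^{-2}$. In every case, the interval converges to the one that unlimited comparison microdata would give. With two cells and a subgroup whose composition occurs among the controls, aggregation costs only logarithmic factors. With more cells the cost is polynomial. It is still smaller than generic smoothing would suggest, since treating the quantile of $p\T M$ as a Lipschitz function of $K-1$ shares leads to the rate $J^{-1/(K+1)}$ \citep{stone1980}. The improvement comes from splitting the indicator in \eqref{eq:c1} into components at different resolutions and weighting the controls separately for each. Only the fine components require controls that closely resemble the subgroup, and those components have little variance.

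Outside $\Omega$, matching $n$ microdata controls takes a number of aggregate controls that is exponential in $\sqrt n$. For $K\ge3$, \eqref{eq:rate} describes the whole transition, which begins at distance $J^{-1/K}$ from $\Omega$. Part~(b) shows that none of the rates improves if only ordinary coverage is required, or if the true distribution happens to be smooth. Part~(c) shows that the convex-hull condition familiar from synthetic controls is insufficient. Even if a weighted average of the controls reproduces $q$ exactly, convergence is at best logarithmic unless some individual controls are close to $q$.

\subsection{When relative parallel trends holds}

Relative parallel trends across cells concentrates $\nu$ on the vectors $\xi\one$, where $\one=(1,\dots,1)\T$, a case that Assumption~\ref{ass:regular} excludes. Let $V(m)=\max_xm_x-\min_xm_x$ measure the departure from it. If $\bar\tau$, $\bar\Delta$, and $p_0$ are the treated jurisdiction's average effect, average change, and shares, the formula $\bar\tau+\Delta-\bar\Delta$ of \citet{bonander2026} differs from $\tau$ by $(q-p_0)\T M_0$. A bound on $V(M_0)$ therefore bounds its error for all subgroups at once.

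\begin{proposition}[Confirming relative parallel trends]
\label{prop:rpt}
Under Assumptions~\ref{ass:iid} and~\ref{ass:design}, there is a statistic $\widehat V$ such that, for every design and every $\nu$, $\nu\{m:V(m)>\widehat V\}\le\alpha$ with probability at least $1-\delta$. If $M_j=\xi_j\one$ with $|\xi_j|\le1$, then $\widehat V=O_p(J^{-1/4})$. If in addition $\xi_j$ has a density whose square root is twice continuously differentiable on $\R$, no statistic with this guarantee is $o_p(J^{-1/4})$.
\end{proposition}

\noindent\emph{Proof.} See Appendix~\ref{app:proofs}.\par\smallskip

Thus, when relative parallel trends is true in all jurisdictions, it need not be assumed. The aggregates confirm it at a polynomial rate, even for subgroups that resemble no control.

\section{Massachusetts health reform}
\label{sec:mass}

The application in \citet{bonander2026} has three education groups and 47 comparison states. I do not reanalyze its data, but the results speak to its design. Take the education groups as cells, with shares in general position. Proposition~\ref{prop:bounded} implies that bounded 95\% intervals exist with 22 comparison states and do not exist with 20. With 47 states, $\mathcal M_{20}$ is a simultaneous 95\% region for the three untreated changes. It retains the trend vectors that would keep at least 28 states within the largest observed absolute change.

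No state consists almost entirely of one education group, however, so Proposition~\ref{prop:rates}(c) applies. Adding more states of similar composition would bring valid intervals toward the microdata benchmark only at a logarithmic rate. Faster convergence requires controls whose composition approaches that of the subgroup, tabulations by education, or a further restriction on trends.

\section{Discussion}
\label{sec:discussion}

Overall outcomes and population shares suffice for valid inference on subgroup effects when untreated trends differ across subgroups. The attainable precision is determined by the shares through $\Gamma$, which can in principle be used to compare donor pools before any outcome is collected.

Assumption~\ref{ass:iid} and relative parallel trends are not nested, since one compares jurisdictions and the other compares groups within the treated jurisdiction. The precision results hold up to constants that depend on $K$ and on the density bounds, and they do not cover unbounded trend distributions or survey error. For arbitrary designs, the lower bound uses the conditional guarantee \eqref{eq:v2}. Finally, the explicit certificates in the appendix are built to establish rates. In applications the convex problem should be solved directly, and I have not studied its numerical performance.

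\appendix
\section{Proofs}
\label{app:proofs}

\noindent\emph{Technical conventions.} The positive constants $c,C$ may change from line to line. In the proofs for Section~\ref{sec:value} they may depend on the density in Assumption~\ref{ass:design} and, when $K=2$, on $q$, except in part~(c). Put $d=K-1$, let $s_j\in[-1,1]^d$ contain the first $d$ coordinates of $p_j-q$, and write $a=q\T m$ and $\beta=(m_x-m_K)_{x\le d}$. Then
\[
p_j\T m=a+s_j\T\beta.
\]
For any share vector $p$, the map $m\mapsto(p\T m,\beta)$ preserves Lebesgue measure, and $\|m\|_\infty\le|p\T m|+2\|\beta\|_\infty$. Under Assumption~\ref{ass:regular}, the density of $p\T M$ is therefore at most $C$ everywhere and at least $c$ within $r/2$ of $p\T m^\star$. In particular,
\begin{equation}
c\min\{|t-u|,1\}\le|S_\nu(t)-\alpha|\le C|t-u|,\qquad |u|\le1-r.
\label{eq:margin}
\end{equation}
The squared Hellinger distance $\int(\sqrt f-\sqrt{f'})^2$ is jointly convex, is subadditive over product measures, and bounds the squared total variation distance. Fourier transforms are $\widehat f(\omega)=\int f(y)e^{-i\omega\T y}dy$, and $P_i$ is the Legendre polynomial of degree $i$, with $|P_i(y)|\le\max\{1,2|y|\}^i$.

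\begin{proof}[Proof of Proposition~\ref{prop:bounded}]
Let $N(m)$ be the $n$th largest of the numbers $|p_j\T m|$, and let $v(y)=\nu\{N\ge y\}$. Since $\sum_j\ind\{|p_j\T m|\ge y\}\ge n\ind\{N(m)\ge y\}$,
\[
\Pr\Bigl(\max_j|D_j|<y\Bigr)=\prod_j\{1-\Pr(|D_j|\ge y)\}\le e^{-nv(y)}.
\]
Now $M_0\notin\mathcal M_n$ exactly when $N(M_0)>\max_j|D_j|$, and $v(N(M_0))$ is stochastically at least as large as a uniform variable on $[0,1]$. Hence $\Pr(M_0\notin\mathcal M_n)\le\int_0^1e^{-nv}dv\le1/n$. For $n=J-K+1$, each $m\in\mathcal M_n$ satisfies $|p_j\T m|\le\max_i|D_i|$ for $K$ linearly independent $p_j$. The set is then bounded, which proves existence.

For the converse, choose $w$ orthogonal to $p_1,\dots,p_{K-1}$ with $q\T w=1$, and let $M_j=\xi_jw$. The data depend only on $\xi_K,\dots,\xi_J$, and $q\T M_0=\xi_0$. Given a rule that always returns a bounded interval, choose $y_1<\dots<y_L$ recursively so that $y_{i+1}$ lies above every prediction interval obtained when $\xi_K,\dots,\xi_J\in\{y_1,\dots,y_i\}$. If the $\xi_j$ are uniform on these points, the rule fails whenever $\xi_0>\max_{j\ge K}\xi_j$. As $L\to\infty$, this probability tends to $1/(J-K+2)$, which exceeds $\alpha$.
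\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:valid}]
The claim is immediate if $\alpha'<0$, so let $\alpha'\ge0$. For $|y|\le1/2$, $e^{-y-y^2}\le1-y$. Applying this with $y=g_j(D_j)/(2\gamma)$, and using independence and \eqref{eq:c1},
\[
\E_\nu e^{-T(t)/(2\gamma)}\le e^{-g_0/(2\gamma)}\prod_j\Bigl\{1-\frac{\E_\nu g_j(D_j)}{2\gamma}\Bigr\}\le e^{-S_\nu(t)/(2\gamma)}.
\]
Fix $y\ge0$. If $S_\nu(\widehat U)>y$, then the largest grid point $t$ with $S_\nu(t)>y$ passes. That point is nonrandom, so Markov's inequality gives
\begin{equation}
\Pr\nolimits_\nu\{S_\nu(\widehat U)>y\}\le e^{-(y-\alpha')/(2\gamma)}.
\label{eq:tail}
\end{equation}
Taking $y=\alpha$ gives \eqref{eq:v2}. Integrating over $y$ gives $\E_\nu S_\nu(\widehat U)\le\alpha'+2\gamma\le\alpha$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:optimal}]
The choice $g_0=1$, $g_j=0$ shows that $\Gamma\le1$. For a certificate at $t=0$, where $S_\mu(0)=1/2$, conditions \eqref{eq:c1}--\eqref{eq:c3} give
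\[
\tfrac12\le\E_\mu|\ind\{q\T M>0\}-g_0|\le\gamma+\sum_j\E_\mu|g_j(p_j\T M)|\le(1+\sqrt J)\gamma.
\]
Hence $\Gamma\ge1/(4\sqrt J)$.

\smallskip\noindent\emph{Step 1: Upper bound.} If $\alpha'<0$, then $\gamma\ge c$ and there is nothing to prove. Otherwise, note that the difference between the two sides of \eqref{eq:c1} is nonnegative and that $\nu\le2^K\bar f\mu$. Conditions \eqref{eq:c2} and \eqref{eq:c3} therefore give $\E_\nu T(t)\le S_\nu(t)+C\gamma$. The summands of $T(t)$ are independent, bounded by $3\gamma/2$, and have total variance at most $C\gamma^2$. By Bernstein's inequality and \eqref{eq:margin}, a grid point $t>u$ fails with probability at most $Ce^{-c(t-u)/\gamma}$.

Let $1\le y\le1/\gamma$. If $\widehat U>u+y\gamma$, then either $t=1$ fails or some grid point above $u+(y-1)\gamma$ fails. Summing over the grid and using $1-u\ge r$ bounds the probability by $Ce^{-cy}$. If $\widehat U<u-y\gamma$, then $S_\nu(\widehat U)>\alpha+cy\gamma$, which has probability at most $e^{-cy}$ by \eqref{eq:tail}. Integrating these tails gives $\risk_\nu(\widehat U)\le C\gamma$.

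\smallskip\noindent\emph{Step 2: A difficult alternative to $\mu$.} Let $\gamma_0=\Gamma/2$, and fix $t\in[-1,1]$ with no certificate of accuracy $\gamma_0$. For an absolutely continuous probability measure $\lambda$ on $\R^K$, let $f_j^\lambda$ be the density of $p_j\T M$. Define
\[
\mathcal G=\Bigl\{g\in L^\infty(\R)^J:\max_j\|g_j\|_\infty\le1,\ \sum_j\int g_j^2f_j^\mu\le1\Bigr\},
\]
\[
\Phi(g,\lambda)=S_\lambda(t)-S_\mu(t)-\gamma_0\sum_j\int g_j(f_j^\lambda-f_j^\mu).
\]
The set $\mathcal G$ is convex and weak-$*$ compact, because its second constraint is an intersection of weak-$*$ closed half-spaces.

I claim that $\sup_\lambda\Phi(g,\lambda)>\gamma_0$ for each $g\in\mathcal G$. Suppose not. Then the functions $\gamma_0g_j$ and the constant $g_0=S_\mu(t)+\gamma_0-\gamma_0\sum_j\int g_jf_j^\mu$ satisfy \eqref{eq:c2}, \eqref{eq:c3}, and, for Lebesgue-almost every $m$, \eqref{eq:c1}. Let $\zeta$ be uniform on the unit ball of $\R^K$, and replace $g_j(y)$ by $\limsup_n\E g_j(y+p_j\T\zeta/n)$. By Lebesgue's differentiation theorem, this changes $g_j$ only on a null set. Evaluate the almost-everywhere inequality at $m+\zeta/n$, take expectations, and let $n\to\infty$. Because $\{m:q\T m>t\}$ is open, the new functions satisfy \eqref{eq:c1} at every $m$. They form a certificate, which contradicts the choice of $t$.

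For a function that is affine and continuous in each argument on a product of convex sets, the first of which is compact, $\min_g\sup_\lambda=\sup_\lambda\min_g$ \citep{sion1958}. This applies to $\Phi$ with the weak-$*$ and total variation topologies. Hence some $\lambda$ satisfies
\[
S_\lambda(t)-S_\mu(t)>\gamma_0(1+N),\qquad N=\max_{g\in\mathcal G}\sum_j\int g_j(f_j^\lambda-f_j^\mu)\ge0.
\]
Put $\eta=(1-\delta)^2/4$ and $\mu'=\mu+\eta(\lambda-\mu)/(1+N)$. Then $\mu'$ is a probability measure, $S_{\mu'}(t)-S_\mu(t)>\eta\gamma_0$, and $\sum_j\int g_j(f_j^{\mu'}-f_j^\mu)\le\eta$ on $\mathcal G$. With $0/0=0$, let
\[
B=\sum_j\int\frac{(f_j^{\mu'}-f_j^\mu)^2}{f_j^{\mu'}+f_j^\mu},
\qquad
g_j=\frac{1}{\max\{1,\sqrt B\}}\,\frac{f_j^{\mu'}-f_j^\mu}{f_j^{\mu'}+f_j^\mu}.
\]
This $g$ belongs to $\mathcal G$, so $\min\{B,\sqrt B\}\le\eta$ and therefore $B\le\eta$. The squared Hellinger distances between $f_j^{\mu'}$ and $f_j^\mu$ sum to at most $B$, and hence to at most $\eta$.

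\smallskip\noindent\emph{Step 3: Transfer to $\nu$.} For $0<\epsilon\le r/2$, let
\[
\Theta(m)=m^\star+\epsilon\one+(r/4)(m-t\one).
\]
This map sends $[-1,1]^K$ into the cube of Assumption~\ref{ass:regular}. Thus $\nu\ge\kappa\,\Theta_\#\mu$, where $\kappa=\underline f(r/2)^K$ and $\Theta_\#$ denotes the image measure, and
\[
\nu'=\nu+\kappa(\Theta_\#\mu'-\Theta_\#\mu)
\]
is a probability measure. Each $p_j\T\Theta(m)$ is an invertible affine function of $p_j\T m$. By convexity and subadditivity, the laws of $(D_1,\dots,D_J)$ under $\nu$ and $\nu'$ are therefore within $\sqrt\eta=(1-\delta)/2$ in total variation.

Moreover, $q\T\Theta(m)>u+\epsilon$ exactly when $q\T m>t$. By \eqref{eq:margin},
\[
S_{\nu'}(u+\epsilon)>\alpha-C\epsilon+\kappa\eta\gamma_0\ge\alpha
\]
for $\epsilon=c\Gamma$ with $c$ small. Condition \eqref{eq:v2} at $\nu'$ gives $\Pr_{\nu'}(U\le u+\epsilon)\le\delta$. Hence $\Pr_\nu(U>u+c\Gamma)\ge(1-\delta)/2$, which also gives the lower bound on $\risk_\nu(U)$.
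\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rates}, upper bounds]
By Proposition~\ref{prop:optimal}, it suffices to construct certificates of accuracy $Cr_J$.

\smallskip\noindent\emph{Step 1: Properties of the design.} There is a constant $R\ge2d$ such that, with probability tending to one,
\begin{equation}
\max\{|a|,\|\beta\|_1\}>R\quad\Longrightarrow\quad\#\{j:|a+s_j\T\beta|>1\}\ge J/2.
\label{eq:far}
\end{equation}
If $\|\beta\|_1<R-1$ and $|a|>R$, every $j$ qualifies. If $\|\beta\|_1\ge R-1$, the slab $\{s:|a+s\T\beta|\le1\}$ has probability at most $C/(R-1)\le1/4$ for large $R$. Slabs form a Vapnik--Chervonenkis class, so their empirical frequencies converge uniformly.

Next, let $Q\subset\Omega-q$ be a cube of side $v$ with $Jv^d\ge cJ^{1/K}$, and let $\ell\le C\log J$. Let $\varphi$ be the vector of tensor-product Legendre polynomials of degree less than $\ell$ in each variable, orthonormal for the uniform distribution on $Q$. Then $\|\varphi\|_2\le\ell^d$ on $Q$. The matrix Chernoff inequality \citep{tropp2012} states that a sum of independent positive semidefinite $n\times n$ matrices of norm at most $B$, with expected sum at least $\theta I$, is at least $\theta I/2$ except with probability $ne^{-\theta/(8B)}$. Together with the scalar Chernoff bound, it gives
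\[
\Sigma=\sum_{j:s_j\in Q}\varphi(s_j)\varphi(s_j)\T\succeq cJv^dI,\qquad\#\{j:s_j\in Q\}\le CJv^d,
\]
except with probability $o(1/J)$. Only $O(\log J)$ cubes are used below, so these events hold simultaneously with probability tending to one.

The weights $w_j=\ind\{s_j\in Q\}\varphi(s_j)\T\Sigma^{-1}\varphi(0)$ satisfy $\sum_jw_j\Pi(s_j)=\Pi(0)$ for every polynomial $\Pi$ of degree less than $\ell$. With $\Lambda=\|\varphi(0)\|_2$,
\begin{equation}
\|w\|_2^2\le\frac{C\Lambda^2}{Jv^d},\qquad
\|w\|_\infty\le\frac{C\ell^d\Lambda}{Jv^d},\qquad
1\le\|w\|_1\le C\Lambda.
\label{eq:weights}
\end{equation}
If $0$ is within a constant multiple of $v$ from $Q$, then $\Lambda\le C^\ell$. For $d=1$, $\Lambda^2=\sum_{i<\ell}(2i+1)=\ell^2$ when $0$ is an endpoint of $Q$, and $\Lambda^2=\sum_{i<\ell}(2i+1)P_i(0)^2\le C\ell$ when $0$ is its midpoint.

\smallskip\noindent\emph{Step 2: A smooth majorant.} Let $\psi(y)=(1+y^2)^{-1}$, which satisfies $\psi(y+z)\le2(1+z^2)\psi(y)$. There is a function $H$ with
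\begin{equation}
0\le H(y)-\ind\{y>0\}\le C\psi(y),\qquad|H^{(n)}(y)|\le C^n\psi(y)\quad(n\ge1).
\label{eq:H}
\end{equation}
Majorants of this type go back to Beurling and Selberg \citep{vaaler1985}. For a direct construction, let $W$ be the probability density proportional to $\{\sin(y/4)/y\}^4$. For complex $z$, $|W(z)|\le Ce^{|\operatorname{Im}z|}(1+|z|)^{-4}$. Cauchy's estimate on a circle of radius $n$ gives $|W^{(n)}(y)|\le C^{n+1}(1+|y|)^{-4}$. It follows that $|W*\ind_{(0,\infty)}-\ind_{(0,\infty)}|\le C\psi$, that $c\psi\le W*\psi\le C\psi$, and that $|W^{(n)}*\psi|\le C^{n+1}\psi$. Thus $H=W*(\ind_{(0,\infty)}+C'\psi)$ satisfies \eqref{eq:H} for large $C'$.

\smallskip\noindent\emph{Step 3: The certificate.} Fix $t\in[-1,1]$, a resolution $h\le C$, and an order $\ell$. Let $h_k=2^kh$ for $k=0,\dots,L$, where $L$ is the first index with $h_L\ge1$. Put
\[
H_k(y)=H\Bigl(\frac{y-t}{h_k}\Bigr),\quad\psi_k(y)=\psi\Bigl(\frac{y-t}{h_k}\Bigr),\quad F_k=H_k-H_{k+1}\ (k<L),\quad F_L=H_L.
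\]
Then $\sum_kF_k=H_0$. By \eqref{eq:H} and $\psi_{k+1}\le4\psi_k$, we have $|F_k|\le C$ and $|F_k^{(\ell)}|\le(C/h_k)^\ell\psi_k$ on $\R$, and $|F_k|\le C\psi_k$ on $[-1,1]$.

For each $k$, take weights $w_k=(w_{kj})_j$ from Step~1 on a cube contained in $\{s:\|s\|_\infty\le b_k\}$, where $b_k\le\ell h_k$. Suppose $\|\beta\|_1\le R$. The weights reproduce the Taylor polynomial of $s\mapsto F_k(a+s\T\beta)$ of degree $\ell-1$. The remainder at a point $s_j$ in the cube is at most
\[
\frac{(Rb_k)^\ell}{\ell!}\Bigl(\frac C{h_k}\Bigr)^\ell\,2(1+R^2\ell^2)\,\psi_k(p_j\T m).
\]
Since $\ell!\ge(\ell/e)^\ell$, there is a constant $C_0\ge1$ such that
\begin{equation}
\Bigl|\sum_jw_{kj}F_k(p_j\T m)-F_k(a)\Bigr|\le\epsilon_k\sum_j|w_{kj}|\psi_k(p_j\T m),\qquad\epsilon_k=\Bigl(\frac{C_0b_k}{\ell h_k}\Bigr)^\ell.
\label{eq:taylor}
\end{equation}
The choices below have $\epsilon_k\le1$. Set $g_0=0$ and
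\[
g_j(y)=\sum_k\bigl\{w_{kj}F_k(y)+\epsilon_k|w_{kj}|\psi_k(y)\bigr\}+\frac{C_1}J\,\ind\{|y|>1\}\sum_k\|w_k\|_1.
\]
If $\|\beta\|_1\le R$, then \eqref{eq:taylor} gives $\sum_jg_j(p_j\T m)\ge H_0(a)\ge\ind\{a>t\}$. Otherwise, \eqref{eq:far} gives $\sum_jg_j(p_j\T m)\ge(C_1/2-C)\sum_k\|w_k\|_1\ge1$ for large $C_1$. Thus \eqref{eq:c1} holds.

Under $\mu$, $\|\beta\|_1\le R$, the last term of $g_j$ vanishes, and $\E_\mu\psi_k(p\T M)\le Ch_k$ for every share vector $p$. The excess over $S_\mu(t)$ in \eqref{eq:c2} is therefore at most $C(h+\sum_k\epsilon_kh_k\|w_k\|_1)$. Also,
\[
\sum_j\E_\mu g_j(p_j\T M)^2\le C\sum_{k,k'}\|w_k\|_2\|w_{k'}\|_2\min\{h_k,h_{k'}\}\le C\sum_kh_k\|w_k\|_2^2,
\]
because $\min\{h_k,h_{k'}\}=(h_kh_{k'})^{1/2}2^{-|k-k'|/2}$. Finally, $|g_j|\le C\sum_k\|w_k\|_\infty$. These bounds do not depend on $t$, so
\begin{equation}
\Gamma\le C\Bigl\{h+\sum_k\epsilon_kh_k\|w_k\|_1+\Bigl(\sum_kh_k\|w_k\|_2^2\Bigr)^{1/2}+\sum_k\|w_k\|_\infty\Bigr\}.
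\label{eq:master}
\end{equation}

\smallskip\noindent\emph{Step 4: $K\ge3$, or $K=2$ with $q\notin\Omega$.} Let $b=\max\{2\rho,J^{-1/K}\}$, $N=Jb^K\ge1$, and $b_k=\min\{2^{2k/3}b,2\}$. Shrink a fixed cube in $\Omega$ by the factor $b_k/2$ toward a point of $\Omega$ nearest to $q$. By convexity, the result lies in $\Omega$. It has side $cb_k$ and is within $b_k$ of $q$. By \eqref{eq:weights}, there is a constant $A\ge2$, independent of $\ell$, such that
\[
\|w_k\|_1\le A^\ell,\qquad\|w_k\|_2^2+\|w_k\|_\infty\le A^\ell/(Jb_k^d).
\]
Choose $\ell=6+\lfloor\log N/(2\log A)\rfloor$ and $h=AC_0b/\ell$. Then $h$ has the order of $b/\log(2+N)$, which is that of $r_J$. Also $\epsilon_k\le(2^{-k/3}/A)^\ell\le4^{-k}A^{-\ell}$, so the second term in \eqref{eq:master} is at most $2h$.

Since $A^\ell\le C\sqrt N\le CN/\ell^2$, we have $A^\ell/(Jb^d)\le Ch$ and $A^\ell/J\le Ch^2$. Hence
\[
\|w_k\|_2^2+\|w_k\|_\infty\le C(2^{-2kd/3}h+h^2).
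\]
For $d\ge2$, the series $\sum_k2^{k(1-2d/3)}$ converges, and $\sum_kh_k\le C$. The last two terms of \eqref{eq:master} are then at most $Ch$. For $d=1$ and fixed $\rho>0$, $A^\ell/(Jb_k)\le CJ^{-1/2}$, so those terms are $o(1/\log J)$.

\smallskip\noindent\emph{Step 5: $K=2$ with $q\in\Omega$.} Choose $\ell=\lceil\log J\rceil$, $h=J^{-1/2}$, and $b_k=\min\{\ell h_k/(eC_0),c\}$ with $c$ small. Use the interval $[-b_k,b_k]$ if $q$ is interior, and the half of it that lies in $\Omega-q$ otherwise. Then $\epsilon_k\le1/J$, $L\le C\ell$, and $1/b_k\le C\{1+1/(\ell h_k)\}$. By \eqref{eq:weights},
\[
\sum_kh_k\|w_k\|_2^2\le\frac{C\Lambda^2}J,\qquad
\sum_k\|w_k\|_\infty\le\frac{C\Lambda}J\Bigl(\ell^2+\frac1h\Bigr).
\]
Thus $\Gamma\le C\Lambda/\sqrt J$, and the two values of $\Lambda$ in Step~1 give the stated rates.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rates}, lower bounds]
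\emph{Step 1: A perturbation inequality.} Let $\nu$ satisfy Assumption~\ref{ass:regular}, let $\beta^\star$ correspond to $m^\star$, and put $r_1=r/(2K)$. Consider
\[
G(a,\beta)=\Psi'(a)\phi(\beta),\qquad G_s(y)=\int G(y-s\T\beta,\beta)\,d\beta,
\]
where $\Psi$ is Lipschitz and supported in $[-r_1,r_1]$, $\phi$ is supported in $[-r_1,r_1]^d$, $\int\phi=1$, and $\Psi(0)>0$. Both functions may be complex-valued. Note that $\widehat{G_s}(\omega)=\widehat{\Psi'}(\omega)\widehat\phi(\omega s)$. I claim that if
\begin{equation}
\|G\|_\infty\le C\qquad\text{and}\qquad\sum_j\|G_{s_j}\|_2^2\le C,
\label{eq:hidden}
\end{equation}
then every $U$ that satisfies \eqref{eq:v1} for all distributions has $\risk_\nu(U)\ge c\Psi(0)$.

Subtract $\eta\operatorname{Re}G(a-u,\beta-\beta^\star)$ from the density of $\nu$, with $\eta>0$ a small constant. The result $\nu'$ is a probability measure with bounded density and $S_{\nu'}(u)=\alpha+\eta\Psi(0)$. The density of $D_j$ changes only within $Kr_1=r/2$ of $p_j\T m^\star$, where it is at least $c$. Its $\chi^2$ divergence is thus at most $C\|G_{s_j}\|_2^2$, and the likelihood ratio of the whole sample has second moment at most $\exp(C\sum_j\|G_{s_j}\|_2^2)\le C$ under $\nu$. Condition \eqref{eq:v1} at $\nu'$ and the Cauchy--Schwarz inequality give
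\[
\eta\Psi(0)\le S_{\nu'}(u)-\E_{\nu'}S_{\nu'}(U)\le C\,\E_{\nu'}\min\{|U-u|,1\}\le C\risk_\nu(U),
\]
as claimed. Applying this to $\widehat U$ with $\nu=\mu$, $\alpha=\delta=1/2$, and $m^\star=0$, and using Proposition~\ref{prop:optimal}, also gives $\Gamma\ge c\Psi(0)$.

Under Assumption~\ref{ass:design}, the second condition in \eqref{eq:hidden} holds with probability tending to one if
\begin{equation}
\int_{\Omega-q}\|G_s\|_2^2\,ds\le C/J\qquad\text{and}\qquad\sup_{s\in\Omega-q}\|G_s\|_2\to0,
\label{eq:average}
\end{equation}
because the sum then has bounded mean and vanishing variance.

\smallskip\noindent\emph{Step 2: $K\ge3$, the exterior case, and part (c).} For $0<b\le1$ and an even $n\ge2$, let $h=r_1b/(2n)$ and
\[
\Psi(a)=h\binom n{n/2}^{-1}\sum_{k=-n/2}^{n/2}(-1)^k\binom n{n/2+k}\,(1-|a/h-k|)_+.
\]
Then $\Psi(0)=h$, $|\Psi'|\le2$, and $\Psi$ has the required support. If $\Psi_0(a)=(h-|a|)_+$, the binomial theorem gives
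\[
|\widehat{\Psi'}(\omega)|\le(n+1)\,|\sin(h\omega/2)|^n\,|\widehat{\Psi_0'}(\omega)|,\qquad\|\Psi_0'\|_2^2=2h.
\]
Let $\phi$ be the density of a vector with independent coordinates, each the sum of one uniform variable on $[-r_1/2,r_1/2]$ and $n$ uniform variables on $[-r_1/(2n),r_1/(2n)]$, all independent. Then $\|\phi\|_\infty\le r_1^{-d}$ and $|\widehat\phi(\xi)|\le\min\{1,(2n/(r_1\|\xi\|_\infty))^n\}$. Plancherel's identity and $|\sin y|\le\min\{1,|y|\}$ yield
\begin{equation}
\|G_s\|_2^2\le2h(n+1)^2\min\Bigl\{1,\Bigl(\frac b{2\|s\|_\infty}\Bigr)^{2n}\Bigr\}.
\label{eq:decay}
\end{equation}

Take $b=\max\{\rho,J^{-1/K}\}$, and let $n$ be the smallest even integer that is at least $K+\log_2(Jb^K)$. Then $h$ has the order of $r_J$. If $b=J^{-1/K}$, then $n\le K+1$ and the integral of \eqref{eq:decay} over $\R^d$ is at most $Cb^K=C/J$. Otherwise $\|s\|_\infty\ge b$ on $\Omega-q$, and the integral over that set is at most $Cn^24^{-n}b^K\le C/J$. In both cases $\|G_s\|_2^2\le Ch$ on $\Omega-q$, and $h\to0$ uniformly in $q$. Thus \eqref{eq:average} holds.

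For part~(c), take $b=\rho_0$ and the smallest even $n\ge2+\log_2J$. Then \eqref{eq:decay} gives $\sum_j\|G_{s_j}\|_2^2\le CJn^24^{-n}\le C$, and $\Psi(0)\ge c\rho_0/\log(2J)$.

\smallskip\noindent\emph{Step 3: $K=2$ with $q$ interior.} Let $\sigma=J^{-1/8}$ and
\[
F(a)=\int_0^\infty\bigl(e^{-\sigma^2\omega}-e^{-\sigma\omega}\bigr)e^{i\omega a}\,\frac{d\omega}\omega=\log\frac{\sigma-ia}{\sigma^2-ia}.
\]
Then $F(0)=(\log J)/8$, $|F'(a)|\le\min\{\sigma^{-2},\sigma/a^2\}$, and $|F(a)|\le\sigma/|a|$. The transform $\widehat{F'}$ vanishes for $\omega<0$ and equals $2\pi i(e^{-\sigma^2\omega}-e^{-\sigma\omega})$ for $\omega>0$. The last difference lies in $[0,1]$, so $\int_0^\infty|\widehat{F'}(\omega)|^2\,d\omega/\omega\le4\pi^2F(0)$.

Let $\chi$ be a fixed smooth function supported in $[-r_1,r_1]$ and equal to one near zero, and set $\Psi=\varepsilon\chi F$. Then $\|\Psi'-\varepsilon F'\|_2\le C\varepsilon\sigma$ and $\|G\|_\infty\le C\varepsilon\sigma^{-2}\|\phi\|_\infty$. Apply Plancherel's identity and the substitution $\xi=\omega s$ to the term $\varepsilon F'$, and Minkowski's inequality to the rest. This gives
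\begin{equation}
\int_{\Omega-q}\|G_s\|_2^2\,ds\le C\varepsilon^2\Bigl\{\log J\int_I|\widehat\phi(\xi)|^2d\xi+\sigma^2\|\phi\|_1^2\Bigr\},
\label{eq:log}
\end{equation}
where $I=\R$ in general and $I=[0,\infty)$ if $\Omega-q\subset[0,\infty)$. Take $\phi$ uniform and $\varepsilon=(J\log J)^{-1/2}$. Since $\|G_s\|_2\le C\|G\|_\infty\to0$, \eqref{eq:average} holds, and $\Psi(0)=(\log J/J)^{1/2}/8$.

\smallskip\noindent\emph{Step 4: $K=2$ with $q$ on the boundary.} Relabel the cells so that $\Omega-q\subset[0,\infty)$. For $\ell\ge2$, let $\Pi(y)=\ell^{-2}\sum_{k<\ell}(2k+1)P_k(1-2y)$. Then $\Pi(0)=1$, $\int_0^1\Pi^2=\ell^{-2}$, and $|\Pi(y)|\le(2+4|y|)^\ell$. Define $\phi_0$ by
\[
\widehat{\phi_0}(\xi)=\Pi(y)\Bigl(\frac{\sin4y}{4y}\Bigr)^{2\ell},\qquad y=\frac\xi{8\ell}.
\]
The function $\phi_0$ is a linear combination of derivatives, of order less than $\ell$, of the density of a sum of $2\ell$ independent uniform variables on $[-1/(2\ell),1/(2\ell)]$. It is therefore supported in $[-1,1]$, and it integrates to one. For $|y|\ge1$, $|\widehat{\phi_0}(\xi)|\le(6|y|)^\ell(4|y|)^{-2\ell}\le(2|y|)^{-\ell}$. Consequently,
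\[
\int_0^\infty|\widehat{\phi_0}|^2\le\frac8\ell+8\ell\,4^{-\ell}\le\frac C\ell,\qquad\|\phi_0\|_\infty\le\|\widehat{\phi_0}\|_1\le C\,7^\ell.
\]
Take $\ell=\lfloor\log J/(8\log7)\rfloor$, $\phi(\beta)=\phi_0(\beta/r_1)/r_1$, and $\varepsilon=J^{-1/2}$. Then $\|\phi\|_\infty\le C/\sigma$, the expression in braces in \eqref{eq:log} is bounded, and $\|G\|_\infty\le CJ^{-1/8}$. Thus \eqref{eq:average} holds, and $\Psi(0)=\log J/(8\sqrt J)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rpt}]
In the construction leading to \eqref{eq:weights}, use a fixed cube and $\ell=3$, and replace $\varphi(0)$ by one half of the Laplacian of $\varphi$ at zero. With probability tending to one, \eqref{eq:far} holds, $\|w\|_\infty\le C/J$, and $\sum_jw_j(a+s_j\T\beta)^2=\|\beta\|_2^2$ for all $(a,\beta)$. Set $\widehat V=\infty$ on other designs. For large $C_1$, the functions
\[
g_j(y)=w_j\min\{y^2,4R^2\}+(C_1/J)\ind\{|y|>1\}
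\]
are bounded by $C/J$ and satisfy $\sum_jg_j(p_j\T m)\ge\min\{\|\beta\|_2^2,1\}$ for every $m$. Indeed, the truncation is inactive when $\max\{|a|,\|\beta\|_1\}\le R$, and \eqref{eq:far} applies otherwise.

Let $\widehat v=\{\sum_jg_j(D_j)+C_2/\sqrt J\}_+$. For large $C_2$, Chebyshev's inequality gives $\E_\nu\min\{\|\beta\|_2^2,1\}\le\widehat v$ with probability at least $1-\delta$. Set $\widehat V=2(\widehat v/\alpha)^{1/2}$ if $\widehat v<\alpha$, and $\widehat V=\infty$ otherwise. Since $V(m)\le2\|\beta\|_2$, Markov's inequality gives the guarantee. If $M_j=\xi_j\one$ with $|\xi_j|\le1$, then $\sum_jg_j(D_j)$ has mean zero and variance at most $C/J$, so $\widehat V=O_p(J^{-1/4})$.

For the lower bound, add $\pm\epsilon$ with equal probability to the first coordinate of each $M_j$. Then $V(M_j)=\epsilon$, so any statistic with the guarantee is at least $\epsilon$ with probability at least $1-\delta$. Let $\theta$ be the square root of the density of $\xi_j$, and let $z=\epsilon p_{j1}$. The square root of the new density of $D_j$ is
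\[
\Bigl\{\frac{\theta(y+z)^2+\theta(y-z)^2}2\Bigr\}^{1/2}=\{\theta(y)^2+z^2\theta'(y)^2\}^{1/2}+O(z^2)=\theta(y)+O(z^2),
\]
uniformly in $y$, because a nonnegative function satisfies $\theta'^2\le2\|\theta''\|_\infty\theta$. The supports are bounded, so the squared Hellinger distance between the two samples is at most $CJ\epsilon^4$. For $\epsilon=cJ^{-1/4}$ with $c$ small, the statistic is therefore at least $\epsilon$ with probability at least $(1-\delta)/2$ under the original distribution.
\end{proof}

\end{document}
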